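# Signed Replay Regression: The Power and Limits of Learning from Demonstrations and Rollouts via a Shared Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-target methods for reasoning post-training keep demonstrations and rollouts in one buffer and fit them with one loss that never sees the generating policy. Their target contains a frozen normalizer estimate, which is unreliable on hard prompts. We determine what such losses can achieve when this estimate is wrong by a factor of up to $\Gamma$.

We introduce **Signed Replay Regression** (SRR), which minimizes an exponential of the usual residual. With a positive exponent, it explores without a bonus. For every realizable policy class $\Pi$ with coverability $C$, its squared-Hellinger regret over $T$ rounds is $\widetilde O(\Gamma\sqrt{CT\log|\Pi|})$. This holds for arbitrarily large $\Gamma$ and requires neither reference coverage nor bounded likelihood ratios. We prove that no per-record loss does better, up to logarithms, in any of the four parameters. With a negative exponent, SRR learns from a near-optimal number of demonstrations from an unknown teacher, with no dependence on $C$.

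No fixed loss has both abilities, even when the normalizer is known within a factor of two. One change of sign during training provides both.

## 1 Introduction

Reinforcement learning from verifiable rewards trains language models on responses scored by an automatic checker. Responses are expensive to generate, so one would like to reuse all of them.

These responses have three origins. **Offline Demonstrations** come from a teacher whose probabilities may be unavailable. **On-Policy Rollouts** come from the model being trained, and **Off-Policy Rollouts** come from its earlier versions. Cross-Behavior Policy Optimization (CBPO; Cheng et al., 2026) treats all three alike. It regresses the log-probability of each stored response onto that of the KL-regularized optimal policy, using a normalizer estimated before training.

This estimate is the weak point. In the experiments of Cheng et al., 37% of the training prompts have at most one correct response among 24 reference samples. On those prompts, the mean 95% confidence bound on the log-normalizer error is 2.9. Their guarantee carries the normalizer error as an additive term, and it depends on how well the buffer covers the fitted policy. It leaves open whether a shared target can create the coverage it needs, and whether one loss can get the full benefit of both demonstrations and rollouts.

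We answer both questions for all losses computed from a single record. The starting point is that an exponential loss turns normalizer error into a positive weight on each prompt. Replay then steers the distribution of the buffer toward the optimal policy, whatever these weights are.

- **Exploration.** The minimax regret among per-record losses is $\widetilde\Theta(\min\{T,\Gamma\sqrt{CT\log|\Pi|}\})$, and SRR attains it (Theorems 1 and 3).
- **Demonstrations.** With the opposite sign, SRR needs only a teacher that covers the optimal policy (Theorem 2).
- **Unification.** Every fixed loss fails at one of these two tasks (Theorem 4). A single objective switch succeeds at both (Corollary 1).

## 2 Related Work

**Regression onto a KL-regularized target.** The identity behind DPO (Rafailov et al., 2023) also underlies A$^\star$-PO (Brantley et al., 2025) and CBPO. Brantley et al. showed that an accurate normalizer can replace explicit exploration. Their bound uses a no-regret oracle and bounded log-ratios, and it has a term that vanishes only with more reference samples. S. Wang et al. (2026) observe that a biased frozen normalizer preserves stationarity on-policy but generally not off-policy. Xu et al. (2026) and Sakhi et al. (2026) characterize related population solutions. Hu et al. (2024) and Fawkes and Hartford (2026) study non-quadratic losses, including exponential ones, through their associated $f$-divergences. Their losses are minimized at zero residual. Ours are monotone and rely on replay to locate the target.

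**Optimism and pessimism.** A signed likelihood term is known to produce optimism or pessimism (Xie et al., 2024; Cen et al., 2024; Liu et al., 2024). Baseline shifts have a related effect (Arnal et al., 2025; Cao et al., 2026). Our two signs follow this idea. XPO (Xie et al., 2024) has a square-root rate under coverability (Xie et al., 2023), using response pairs, a tuned bonus, and bounded log-ratios. Greedy least squares has polylogarithmic regret with a factor $e^{2/\beta}$, where $\beta$ is the KL coefficient (Z. Wang et al., 2026). Our Hellinger bounds use single responses and do not depend on $\beta$.

**Replay and hybrid learning.** Hybrid RL combines offline and online data through value regression (Song et al., 2023). Our analysis is closer to herding (Welling, 2009) and its interpretation as a conditional-gradient method (Bach et al., 2012), in which each new sample corrects the accumulated history. Here the correction is chosen from sampled responses, and the relevant likelihood ratios can be arbitrarily large.

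## 3 Preliminaries

Prompts and responses are discrete, and prompts are drawn independently from $\rho$. The verifier reward $r(x,y)\in[0,1]$ is deterministic. All policies are supported within the support of a reference policy $\pi_{\rm ref}$. The objective $J(\pi)=\mathbb E_\pi r-\beta\,\mathbb E_\rho D_{\rm KL}(\pi\|\pi_{\rm ref})$ is maximized by

$$
\pi^\star(y\mid x)=\frac{\pi_{\rm ref}(y\mid x)e^{r(x,y)/\beta}}{Z(x)},\qquad Z(x)=\mathbb E_{y\sim\pi_{\rm ref}}e^{r(x,y)/\beta}.
$$

We assume that $\pi^\star$ belongs to a finite class $\Pi$.

### 3.1 Replay Regression

A positive function $\widehat Z$ is frozen before training. We assume only that

$$
\sup_x\frac{\widehat Z(x)}{Z(x)}\le\Gamma\,\inf_x\frac{\widehat Z(x)}{Z(x)}. \tag{1}
$$

This holds if $Z\le\widehat Z\le\Gamma Z$. It also allows any error that is common to all prompts.

A **record loss** is any function $\ell\big(\pi(y\mid x),\pi_{\rm ref}(y\mid x),r(x,y),\widehat Z(x)\big)$ that is finite when its first argument is positive. Examples include the CBPO loss and reward-weighted supervised fine-tuning (SFT). No continuity or convexity is required.

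At round $t$, **replay regression** selects the policy $\pi_t\in\Pi$ with the smallest total loss on the buffer. Ties follow a fixed ordering of $\Pi$, which is part of the instance. The method then draws $x_t\sim\rho$ and $y_t\sim\pi_t(\cdot\mid x_t)$ and appends the scored record.

### 3.2 Regret and Coverability

Define

$$
H^2(\pi)=\mathbb E_\rho\sum_y\Big(\sqrt{\pi(y\mid x)}-\sqrt{\pi^\star(y\mid x)}\Big)^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^TH^2(\pi_t).
$$

The error rate of $\pi$ is at most twice that of $\pi^\star$ plus $2H^2(\pi)$. Moreover, $J(\pi^\star)-J(\pi)=\beta\,\mathbb E_\rho D_{\rm KL}(\pi\|\pi^\star)$. This gap is always at least $\beta H^2(\pi)$, and it is at most $\beta(2+B)H^2(\pi)$ when $\pi\le e^B\pi^\star$ (Foster et al., 2021).

The coverability and logarithmic complexity of the class are

$$
C=\mathbb E_\rho\sum_y\max_{\pi\in\Pi}\pi(y\mid x),\qquad L=\log(e|\Pi|T/\delta).
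$$

Coverability can be small even when the reference policy almost never succeeds. We write $\lesssim$ for inequality up to a universal constant.

## 4 Signed Replay Regression

We first define the loss and its three forms, then state their guarantees. All proofs are in Appendix A.

### 4.1 Exponential Loss for the Shared Target

CBPO squares the residual

$$
u_\pi(x,y)=\log\frac{\pi(y\mid x)}{\pi_{\rm ref}(y\mid x)}-\frac{r(x,y)}\beta+\log\widehat Z(x).
$$

SRR with exponent $\gamma$ is replay regression with the loss

$$
e^{\gamma u_\pi(x,y)}=\left(\frac{\widehat Z(x)}{Z(x)}\right)^{\gamma}\left(\frac{\pi(y\mid x)}{\pi^\star(y\mid x)}\right)^{\gamma}. \tag{2}
$$

**Role of the buffer.** For intuition, take one prompt, $\gamma=1$, and a buffer with distribution $q$. The expected loss is proportional to $\sum_yq(y)\pi(y)/\pi^\star(y)$. Up to constants, this is the linearization of $\chi^2(\cdot\,\|\,\pi^\star)$ at $q$. Its minimizer therefore supplies responses that the buffer lacks. Taking $\gamma>1$ adds curvature, which also controls the individual policies.

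### 4.2 Three Forms of SRR

**SRR-Explore** uses an exponent $\gamma\in(1,2]$. **SRR-Exploit** uses $\gamma=-2$. **SRR-Switch** combines them.

**Algorithm 1: SRR-Switch**

1. Run SRR-Explore from an empty buffer for $n$ rounds, with $\gamma=1+1/\log(e\Gamma)$.
2. Keep these rollouts and add $n$ demonstrations.
3. Run SRR-Exploit on the growing buffer for $T$ more rounds.

The guarantees below use only that the selected policy has buffer loss no larger than that of $\pi^\star$.

### 4.3 Finite-Sample Analysis

**Theorem 1 (Exploration by replay).** *Run SRR-Explore from an empty buffer. Allow up to $n$ additional scored records to be inserted, with their contents and insertion times depending arbitrarily on the past. With probability at least $1-\delta$,*

$$
\mathrm{Reg}_T\le\frac{10^4\,\Gamma^\gamma}{(\gamma-1)^2}\sqrt{(CL+n)T}.
$$

*In particular, $\gamma=1+1/\log(e\Gamma)$ gives $\mathrm{Reg}_T\lesssim\Gamma\log^2(e\Gamma)\sqrt{(CL+n)T}$.*

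The normalizer error creates no accuracy floor, and the algorithm needs no knowledge of $C$, $L$, or $T$. For example, suppose rewards are binary and the reference success probabilities lie in $[p,\Gamma p]$. Then $\widehat Z\equiv1$ satisfies (1). The theorem applies with no reference sampling, however small $p$ is.

When $C$ is large, demonstrations can take the place of exploration.

**Theorem 2 (Learning from unknown behaviors).** *Let the initial buffer contain $n\ge1$ records with $x_i\sim\rho$ and $y_i\sim\mu_i(\cdot\mid x_i)$. Each $\mu_i$ is unknown, need not lie in $\Pi$, and may depend on earlier records. Let $\bar\mu$ be their average. Fix $C^\star\ge1$ and set*

$$
\kappa=\Pr_{x\sim\rho,\ y\sim\pi^\star}\big[\pi^\star(y\mid x)>C^\star\bar\mu(y\mid x)\big].
$$

*For $T\ge n$, with probability at least $1-\delta$, SRR-Exploit satisfies*

$$
\frac{\mathrm{Reg}_T}{T}\lesssim\Gamma^2\left(\frac{C^\star L\log(eT)}{n}+\kappa+\sqrt{\frac nT}\right).
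$$

The teacher may be wrong on most responses. It need only cover $\pi^\star$.

**Corollary 1 (One switch suffices).** *Suppose the teacher $\mu$ satisfies $\pi^\star\le C^\star\mu$, where $C^\star$ is unknown and $C^\star=\infty$ denotes no assumption. For $T\ge2n$, with probability at least $1-3\delta$, the total regret of SRR-Switch is at most*

$$
\Gamma^2T\left(\min\left\{\frac{C^\star L}{n},\ \Gamma\sqrt{\frac{CL}{n}}\right\}+\sqrt{\frac nT}\right)
$$

*times a factor polylogarithmic in $T$ and $\Gamma$.*

## 5 Lower Bounds

### 5.1 Every Record Loss Pays for the Normalizer

**Theorem 3 (Optimality among record losses).** *Fix $\Gamma\ge2$ and integers $C\ge2$ and $k,T\ge1$. There is a $\beta>0$ with the following property. For every record loss, even one tuned to these parameters, some instance has $Z\le\widehat Z\le\Gamma Z$, coverability at most $C$, and $\log|\Pi|\lesssim k\log(CkT)$, and replay regression from an empty buffer satisfies*

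$$
\mathbb E\,\mathrm{Reg}_T\gtrsim\min\left\{\frac{T}{\log(k\Gamma)},\ \Gamma\sqrt{CkT}\right\}.
$$

This matches Theorem 1 up to logarithms. The best possible regret is therefore exponential in the log-normalizer error. The cost is specific to this family of methods. On the same instances, an algorithm that uses behavior probabilities depends only polylogarithmically on $\Gamma$ (Appendix A.5).

### 5.2 No Fixed Loss Serves Both Sources

**Theorem 4 (A switch is necessary).** *Fix $n,T\ge1$ and any record loss. At least one of the following occurs on an instance with $Z\le\widehat Z\le2Z$, regardless of when the $n$ demonstrations enter the buffer.*

1. *The class has two policies, the teacher is one of them, and $\mathrm{Reg}_T\ge T/2$.*
2. *The class has $n+T+1$ policies, the teacher is $\pi^\star$ itself, and $\mathrm{Reg}_T\ge T/15$.*

In the first case the loss cannot explore a two-element class. In the second it cannot use perfect demonstrations. With $n=\lfloor\sqrt T\rfloor$, SRR-Switch has regret $\widetilde O(T^{3/4})$ in both.

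### 5.3 Comparison with Arbitrary Algorithms

**Proposition 1 (Limits with exact normalizers).** *The following worst-case bounds hold for every algorithm, even when $Z$ is known.*

1. *Without demonstrations, $\mathbb E\,\mathrm{Reg}_T\gtrsim\sqrt{CkT}$ for a class with coverability at most $C$ and $\log|\Pi|\lesssim k\log(CT)$, provided $C\ge2$ and $T\ge Ck$.*
2. *With $n$ demonstrations from a teacher satisfying $\pi^\star\le C^\star\mu$, we have $\mathbb E\,\mathrm{Reg}_T\gtrsim T\min\{1,C^\star k/n\}$ for a class with $\log|\Pi|\lesssim k\log(eT)$.*

For constant $\Gamma$, the rate in Theorem 1 without additional records and the demonstration term in Theorem 2 are thus optimal among all algorithms, up to logarithms.

## 6 Conclusion

Regression on a persistent buffer can explore at the minimax rate using only a crude normalizer. It can also learn from an unknown teacher that covers the optimum. The first ability needs a loss that increases with the probability of stored responses, and the second is incompatible with such a loss. The record format and target can be shared throughout training, but under normalizer uncertainty the objective must change to obtain both guarantees.

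## 7 Limitations

The analysis assumes deterministic rewards, realizability, and an optimizer that matches the buffer loss of $\pi^\star$. It does not address gradient training or the numerical stability of exponential losses, and we report no experiments. Theorems 3 and 4 concern uniform full replay, worst-case normalizer errors, and distance to the regularized optimum. We do not know whether the factor $\Gamma^2$ or the term $\sqrt{n/T}$ in Theorem 2 is optimal.

## Appendix A: Theoretical Analysis

### A.1 Concentration and buffer inequalities

**Setting and notation.** Write $z=(x,y)$, $w_\pi=\pi/\pi^\star$, and $h(w)=(\sqrt w-1)^2$. By (1), the loss (2) is a constant multiple of $\omega(x)w_\pi(z)^\gamma$, where $1\le\omega\le W:=\Gamma^{|\gamma|}$. Define

$$
\langle f\rangle=\mathbb E_{x\sim\rho,\ y\sim\pi^\star}[\omega(x)f(x,y)].
$$

Since $\omega$ depends only on the prompt, every policy satisfies

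$$
\langle w_\pi-1\rangle=0,\qquad\langle w_\pi\rangle\le W,\qquad H^2(\pi)\le\langle h(w_\pi)\rangle\le2W. \tag{3}
$$

Let $w_t$ be the ratio of the policy that generates $z_t$. Conditionally on the past, $\omega f(z_t)$ has mean $\langle w_tf\rangle$. Put $S_t=\sum_{s\le t}w_s$ and $v_t=S_t/t$.

**Lemma 1 (One-sided concentration).** *Fix $t$, a bounded function $f$, and $\lambda>0$ with $\lambda f\ge-1$. With probability at least $1-e^{-L}$,*

$$
\sum_{s<t}\mathbb E_{s-1}\big[f(z_s)-\lambda f(z_s)^2\big]\le\sum_{s<t}f(z_s)+\frac L\lambda .
$$

**Proof.** For $a\ge-1$ we have $e^{-a}\le1-a+a^2$. Hence $\mathbb E_{s-1}e^{-\lambda f}\le\exp(-\mathbb E_{s-1}[\lambda f-\lambda^2f^2])$. Apply Markov's inequality to the resulting supermartingale. ∎

We apply this lemma once for each policy and each of $T$ rounds. All applications hold together with probability at least $1-\delta$, so they also hold for the selected policies.

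**Lemma 2 (Running averages).** *Let $w_t\ge0$ be any numbers, with sums $S_t$ and averages $v_t$.*

*(a) If $\psi$ is convex and differentiable at $v_t$, then*

$$t\psi(v_t)-(t-1)\psi(v_{t-1})\le\psi(v_t)+\psi'(v_t)(w_t-v_t).$$

*(b) For $K>0$, we have $\sum_{s\le t}w_s\mathbf 1\{S_s<Kw_s\}\le K\max_{s\le t}w_s$.*

*(c) $\sum_{t\le T}w_t\mathbf 1\{v_t<\frac12\}\le\frac12\sum_{t\le T}\mathbf 1\{v_t<\frac12\}$.*

*(d) For $1\le n<N$, we have $\sum_{t=n+1}^Nw_t\mathbf 1\{v_t>4\}\le4Nh(v_N)+24\sum_{t=n}^{N-1}h(v_t)$.*

**Proof.** For (a), use the tangent at $v_t$ and the identity $(t-1)(v_t-v_{t-1})=w_t-v_t$. For (b), the sum is at most $S_s$ at the last index that contributes.

For (c), let $D_t=(t/2-S_t)_+$. Then $D_t-D_{t-1}\le(\frac12-w_t)\mathbf 1\{v_t<\frac12\}$. Sum this, using $D_T\ge0=D_0$.

For (d), let $D_t=(S_t-2t)_+$. We claim

$$
w_t\mathbf 1\{v_t>4\}\le2(D_t-D_{t-1})+4\cdot\mathbf 1\{v_{t-1}>2\}.
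$$

If $v_{t-1}>2$, then $D_t-D_{t-1}\ge w_t-2$. Otherwise $D_{t-1}=0$, and $v_t>4$ implies $D_t\ge S_t/2\ge w_t/2$. This proves the claim. Sum it, using $(v-2)_+\le2h(v)$ and $\mathbf 1\{v>2\}\le6h(v)$. ∎

### A.2 Exploration with a positive exponent

**Proof of Theorem 1.** Here $t$ indexes rollouts only. Set

$$
\tau=\frac{\gamma-1}4,\qquad F(w)=w+\tau h(w),\qquad M_t=\sqrt{Ct/L},
$$

and write $\bar w_t=\min\{w_t,M_t\}$ and $\bar v_t=\min\{v_t,5\}$.

**Step 1: The constraint on the selected policy.** Suppose $M=M_t\ge1$. The inequalities $w^\gamma\ge w+(\gamma-1)w\log w$ and $w\log w-w+1\ge h(w)$ give

$$
\frac{w^\gamma-1}\gamma\ge f(w):=w-1+2\tau h(w).
$$

The selected policy has no larger loss than $\pi^\star$. Each additional record contributes at least $-W$ to its excess loss, and truncation can only decrease $w^\gamma$. Therefore

$$
\sum_{s<t}\omega(x_s)f(\bar w_t(z_s))\le Wn.
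$$

Now $f(w)=(\sqrt w-1)\big((1+2\tau)\sqrt w+1-2\tau\big)$. Thus $f\ge-1$ and $f^2\le4Mh$ on $[0,M]$. Apply Lemma 1 to $\omega f(\min\{w_\pi,M\})$ with $\lambda=\tau/(4MW)$:

$$
\big\langle S_{t-1}(F(\bar w_t)-1)\big\rangle\le Wn+4MWL/\tau .
$$

Replacing $S_{t-1}$ by $S_t$ adds at most $2MW\le MWL/\tau$. Dividing by $t$ gives

$$
\big\langle v_t(F(\bar w_t)-1)\big\rangle\le W\left(\frac nt+\frac5\tau\sqrt{\frac{CL}t}\right). \tag{4}
$$

**Step 2: The cost of truncation.** Let $e_t=10w_t\mathbf 1\{v_tM_t<10w_t\}$. When $M_t\ge1$, we have pointwise

$$
\bar v_t(F(w_t)-1)\le v_t(F(\bar w_t)-1)+(v_t-5)_++e_t. \tag{5}
$$

This is equivalent to $\bar v_tF(w_t)\le v_tF(\bar w_t)+e_t$, which is clear if $w_t\le M_t$. If $w_t>M_t$, it follows from $\bar v_tF(w_t)\le10w_t$ and $F(M_t)\ge M_t$.

For $s\le t$, the event defining $e_s$ implies $S_s<10\sqrt{Lt/C}\,w_s$. Also $\langle\max_{\pi\in\Pi}w_\pi\rangle\le WC$. Lemma 2(b) therefore gives

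$$
\sum_{s\le t}\langle e_s\rangle\le100W\sqrt{CLt}. \tag{6}
$$

**Step 3: A potential for the buffer.** Define

$$
\psi(v)=\int_1^v(\min\{a,5\}-1)\,da,\qquad\Phi_t=t\langle\psi(v_t)\rangle,\qquad\Phi_0=0.
$$

The function $\psi$ is nonnegative and convex, and it has linear growth, so $\Phi_t$ is finite. It satisfies $4(v-5)_+\le\psi(v)\le\psi'(v)(v-1)$. Lemma 2(a) and (3) give

$$
\Phi_t-\Phi_{t-1}\le\langle(\bar v_t-1)(w_t-1)\rangle=\langle\bar v_t(w_t-1)\rangle.
$$

Hence

$$
\Delta_t:=\Phi_t-\Phi_{t-1}+\tau\langle\bar v_th(w_t)\rangle\le\big\langle\bar v_t(F(w_t)-1)\big\rangle .
$$

In particular, $\Delta_t\le5W(1+2\tau)\le8W$. Combining this with (4), (5), and $\min\{8,n/t\}\le3\sqrt{n/t}$ yields

$$
\Delta_t\le W\left(3\sqrt{\frac nt}+\frac5\tau\sqrt{\frac{CL}t}\right)+\frac{\Phi_t}{4t}+\langle e_t\rangle .
$$

The same inequality holds when $M_t<1$, since then $CL/t\ge1$ and its right side exceeds $8W$.

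Put $A=W(6\sqrt n+35\sqrt{CL}/\tau)$. Summing and using (6) gives, for every $t\le T$,

$$
\Phi_t+\tau\sum_{s\le t}\langle\bar v_sh(w_s)\rangle\le A\sqrt t+\frac14\sum_{s\le t}\frac{\Phi_s}s .
$$

Thus $\Phi^\circ=\max_{t\le T}\Phi_t/\sqrt t$ satisfies $\Phi^\circ\le A+\Phi^\circ/2$. It follows that

$$
\sum_{t\le T}\langle\psi(v_t)\rangle\le4A\sqrt T,\qquad\sum_{t\le T}\langle\bar v_th(w_t)\rangle\le\frac{2A\sqrt T}\tau. \tag{7}
$$

**Step 4: From the buffer to the policies.** Where $v_t\ge\frac12$, we have $h(w_t)\le2\bar v_th(w_t)$. Elsewhere $h(w_t)\le1+w_t$ and $\psi(v_t)\ge\frac18$. Lemma 2(c) gives, pointwise,

$$
\sum_th(w_t)\le2\sum_t\bar v_th(w_t)+12\sum_t\psi(v_t).
$$

By (3) and (7), $\mathrm{Reg}_T\le(4/\tau+48)A\sqrt T\le16A\sqrt T/\tau$. Substituting $A$ and $\tau$ proves the theorem. ∎

### A.3 Demonstrations with a negative exponent

**Proof of Theorem 2.** Index all records by $t=1,\dots,N$, where $N=n+T$. Thus $v_n=\bar\mu/\pi^\star$ and $W=\Gamma^2$. The set $U=\{v_n<1/C^\star\}$ satisfies $\langle\mathbf 1_U\rangle\le W\kappa$. For $t>n$, define

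$$
M=\frac{10C^\star t}n,\qquad\bar w=\max\{w_t,M^{-1/2}\},\qquad\varphi=\frac{\bar w^{-2}-1}2,\qquad\theta=\frac1{8\log(eT)} .
$$

**Step 1: The constraint on the selected policy.** Comparison with $\pi^\star$ gives $\sum_{s<t}\omega\varphi(z_s)\le0$. Also $-\frac12\le\varphi\le M/2$ and $\varphi^2\le M(1/\bar w-1)^2$. Apply Lemma 1 with $\lambda=\theta/(MW)$. Add the term $s=t$, which is at most $MW/2$, and divide by $t$:

$$
\big\langle v_t\varphi-\theta v_t(1/\bar w-1)^2\big\rangle\le\frac{20WC^\star L}{\theta n}. \tag{8}
$$

**Step 2: A pointwise inequality.** Write $v=v_t$ and $b=\sqrt v/\bar w$. Let $\sigma_t=w_t/\sqrt v$, with $\sigma_t=0$ when $v=0$. We claim

$$
G:=\sigma_t+\frac{b^2}2-\frac32\ \ge\ h(\sigma_t)+\frac{(b-1)^2}4-3\cdot\mathbf 1_U. \tag{9}
$$

There are three cases.

- If $\bar w=w_t$, then $b=1/\sigma_t$ and $G=(\sigma_t-1)^2/\sigma_t+(b-1)^2/2$. The first term is at least $h(\sigma_t)$.
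- If $\bar w>w_t$ and $z\notin U$, then $v\ge n/(C^\star t)$, so $b^2=vM\ge10$. Hence $G\ge\sigma_t+1+b^2/4$, which suffices.
- On $U$, use $h(\sigma_t)+(b-1)^2/4\le\sigma_t+1+(b^2+1)/4\le G+3$.

**Step 3: Contraction of the buffer.** Lemma 2(a) gives

$$
th(v_t)-(t-1)h(v_{t-1})\le1+w_t-\sqrt v-\sigma_t=(w_t-1)+\tfrac12h(v)+v\varphi-G.
$$

When $v=0$, both sides equal one. We also have

$$
v(1/\bar w-1)^2=(b-\sqrt v)^2\le2(b-1)^2+2h(v).
$$

Set $p_t=\langle h(v_t)\rangle$, $a=\frac12+2\theta\le\frac34$, and $\eta=20WC^\star L/(\theta n)+3W\kappa$. Combine the last two displays with (3), (8), and (9). Since $2\theta\le\frac14$, the terms in $(b-1)^2$ have a nonpositive sum, leaving

$$
tp_t-(t-1)p_{t-1}+\langle h(\sigma_t)\rangle\le ap_t+\eta. \tag{10}
$$

Therefore

$$
p_t-\frac\eta{1-a}\le\frac{t-1}{t-a}\left(p_{t-1}-\frac\eta{1-a}\right).
$$

We have $p_n\le2W$ and $\prod_{s=n+1}^t\frac{s-1}{s-a}\le(2n/t)^{1-a}$. Since $t\le2T$, also $(t/2n)^{2\theta}\le e^{1/4}$. It follows that

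$$
p_t\le4\eta+4W\sqrt{n/t}\qquad(n\le t\le N).
$$

Both $Np_N$ and $\sum_{t=n}^Np_t$ are thus $\lesssim\eta T+W\sqrt{nT}$. Summing (10) gives the same bound for $\sum_{t>n}\langle h(\sigma_t)\rangle$.

**Step 4: From the buffer to the policies.** Pointwise,

$$
h(w_t)\le4h(\sigma_t)+2h(v_t)+w_t\mathbf 1\{v_t>4\}.
$$

For $v_t\le4$, square the identity $\sqrt{w_t}-1=v_t^{1/4}(\sqrt{\sigma_t}-1)+(v_t^{1/4}-1)$. For $v_t>4$, use $h(w_t)\le1+w_t$ and $h(v_t)\ge1$. Summing and applying Lemma 2(d) gives $\mathrm{Reg}_T\lesssim\eta T+W\sqrt{nT}$. ∎

**Proof of Corollary 1.** Let $\bar\pi$ be the average policy of the first phase. The $2n$ records present at the switch have average behavior $(\bar\pi+\mu)/2$. We apply Theorem 2 twice.

If $C^\star$ is finite, coverage parameter $2C^\star$ gives $\kappa=0$. Coverage parameter $8$ gives, by convexity of $H^2$,

$$
\kappa\le\Pr_{\pi^\star}[\bar\pi<\pi^\star/4]\le4H^2(\bar\pi)\le4\,\mathrm{Reg}_n/n.
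$$

Theorem 1, with no additional records, bounds this by a constant times $\Gamma\log^2(e\Gamma)\sqrt{CL/n}$. The term $L/n$ is at most $\sqrt{CL/n}$ unless $L>n$, in which case the claim is trivial. The first phase costs at most $2n\le2\sqrt{nT}$. A union bound over the three events finishes the proof. ∎

### A.4 Lower bounds for record losses

**A family of prompts.** Fix integers $m,Q\ge1$ and a multiple $\nu\ge12$ of three. Put

$$
N_j=2^{m-j}\nu\quad(0\le j\le m),\qquad\zeta=1/\nu,\qquad\beta=1/\log(2N_0).
$$

For $\nu\le N\le N_0$, a *prompt of size $N$* has $N$ correct responses and $Q$ wrong responses. Each correct response has reward $1$ and reference probability $1/(2N_0)$. Their total reference mass is $p=N/(2N_0)$. The wrong responses share the remaining mass equally, and their reward $r_N$ is defined by

$$
e^{(r_N-1)/\beta}=\frac{\zeta p}{(1-\zeta)(1-p)}.
$$

The right side lies in $[e^{-1/\beta},1)$, so $r_N\in[0,1)$. The normalizer is $Z=pe^{1/\beta}/(1-\zeta)$. The optimal policy gives $(1-\zeta)/N$ to each correct response and $\zeta/Q$ to each wrong response.

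On every prompt, let $\widehat Z$ be the normalizer for size $N_0$. Then $\widehat Z/Z=N_0/N\in[1,2^m]$. All correct records now share the last three arguments of the loss. Let $a(N)$ be the loss on a correct record to which a policy assigns probability $(1-\zeta)/N$, and put

$$
d_j=a(N_j)-a(N_{j-1}),\qquad1\le j\le m.
$$

On a prompt of size $N_0$, the *narrow policy* doubles $\pi^\star$ on half of the correct responses and vanishes on the other half. It agrees with $\pi^\star$ on wrong responses. Its squared Hellinger distance from $\pi^\star$ is $(1-\zeta)(2-\sqrt2)\ge\frac12$.

In each class below, $\pi^\star$ is last in the tie-breaking order. We call the other policies *decoys*.

**Proof of Theorem 3.** Choose

$$
m=\lfloor\log_2\Gamma\rfloor,\qquad\nu=3\Big\lceil2\sqrt{T/(Ck)}+\log_2(8k)\Big\rceil,\qquad Q=(C-1)\nu,\qquad\eta=\frac1{2m}.
$$

The first two cases use two-policy classes, whose coverability is at most two.

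**Case 1: The loss does not initially increase.** Suppose $d_1\le0$. Use one prompt of size $N_0$, with the narrow policy as the only decoy. Each record it generates adds $d_1$ or $0$ to its excess loss over $\pi^\star$. It is selected in every round, so $\mathrm{Reg}_T\ge T/2$.

**Case 2: The loss increases too slowly.** Suppose $d_1>0$ and $d_{j+1}<2(1-\eta)d_j$ for some $j<m$. Take the least such $j$, so that $d_j>0$.

Use one prompt of size $N_j$. The decoy doubles $\pi^\star$ on one third of the correct responses and halves it on the other two thirds. It agrees with $\pi^\star$ on wrong responses. Its distance is $2(1-\zeta)(1-2\sqrt2/3)\ge\frac1{10}$.

Let $X_t$ be its excess loss after $t$ rounds, divided by $d_j$. The decoy is selected exactly when $X_{t-1}\le0$. The increments of $X_t$ lie in $\{q,-1,0\}$, where $q=d_{j+1}/d_j$. If $q\le0$, the decoy is always selected. Otherwise the conditional drift is

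$$
(1-\zeta)\frac{q-2}3\le-\frac\eta3\quad\text{under }\pi^\star,\qquad(1-\zeta)\frac{2q-1}3\le1\quad\text{under the decoy}.
$$

Let $R\ge1$ count the decoy rounds. Every round that uses $\pi^\star$ ends with $X_t>-1$, so $X_T\ge-1-R\ge-2R$. Taking expectations gives

$$
-2\,\mathbb ER\le-\frac\eta3(T-\mathbb ER)+\mathbb ER.
$$

Thus $\mathbb ER\ge\eta T/10$ and $\mathbb E\,\mathrm{Reg}_T\ge T/(200m)$.

**Case 3: The loss increases quickly.** In the remaining case, $d_1>0$ and

$$
d_m\ge2^{m-1}(1-\eta)^{m-1}d_1\ge\Gamma d_1/8.
$$

Since $d_m=a(\nu)-a(2\nu)$, some integer $N\in[\nu,2\nu)$ satisfies

$$
a(N)-a(N+1)\ge\frac{\Gamma d_1}{8\nu}. \tag{11}
$$

Use one *easy* prompt of size $N_0$, with probability $\alpha=\min\{1/32,\Gamma/(256\nu)\}$. Divide the remaining probability equally among $k$ *hard* prompts of size $N$.

There is one decoy for each $(j_1,\dots,j_k)\in[Q]^k$. On the easy prompt it is the narrow policy. On hard prompt $i$ it gives $(1-\zeta)/(N+1)$ to each correct response, and it moves the freed mass to wrong response $j_i$. Coverability is at most $\max\{3/2,1+Q/\nu\}=C$. Also $|\Pi|=Q^k+1$, and every decoy has $H^2\ge\alpha/2$.

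Under any policy in the class, a response to a hard prompt is wrong with probability at most $2/\nu\le\frac16$. We can therefore couple these errors below independent Bernoulli$(2/\nu)$ variables that are also independent of the prompts. Consider three events.

1. For every $t$, at most $8\alpha t$ of the first $t$ prompts are easy.
2. For every $t$, at most $t/2$ of the first $t$ records are wrong responses to hard prompts.
3. Each hard prompt receives fewer than $Q$ wrong responses during the $T$ rounds.

For nonnegative i.i.d. variables $\xi_i$, Doob's inequality for reversed martingales gives $\Pr[\sup_tt^{-1}\sum_{i\le t}\xi_i>c]\le\mathbb E\xi_1/c$. The first two events thus fail with probabilities at most $\frac18$ and $\frac13$. Since $k\nu Q\ge18T$, a binomial tail bound shows that the third fails with probability at most

$$
k\left(\frac{2eT}{k\nu Q}\right)^Q\le k2^{-Q}\le\frac18.
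$$

All three events hold with probability at least $5/12$. We show by induction that decoys are then selected in every round. The first round uses a decoy by tie-breaking.

Suppose the first $t<T$ rounds used decoys. By the third event, some decoy has all of its responses $j_1,\dots,j_k$ absent from the buffer. It agrees with $\pi^\star$ on every stored wrong response. Each easy record adds at most $d_1$ to its excess loss, because that record came from the narrow policy. At least $t/4$ records are correct responses to hard prompts. By (11), its excess loss is at most

$$
8\alpha t\,d_1-\frac t4\cdot\frac{\Gamma d_1}{8\nu}\le0.
$$

Hence round $t+1$ also uses a decoy. We conclude that $\mathbb E\,\mathrm{Reg}_T\ge5\alpha T/24$. Substituting $\alpha$ and $\nu$ gives the stated bound. ∎

**Proof of Theorem 4.** Take $m=1$, $\nu=12$, and $Q=n+T$.

If $d_1\le0$, use the instance of Case 1 with the narrow policy as teacher. Neither demonstrations nor its own rollouts increase its excess loss. It is always selected, so $\mathrm{Reg}_T\ge T/2$.

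If $d_1>0$, use one prompt of size $N_1$ with $\pi^\star$ as teacher. For each $j\in[Q]$, include a decoy that halves $\pi^\star$ on correct responses and moves the freed mass to wrong response $j$. Before each selection the buffer has fewer than $Q$ records, so some $j$ is absent. That decoy has excess loss $-d_1$ on every stored correct response and zero on every stored wrong response. Thus $\pi^\star$ is never selected. Each round costs at least $(1-\zeta)(1-1/\sqrt2)^2\ge\frac1{15}$. ∎

### A.5 Arbitrary algorithms

**Proof of Proposition 1.** We use a hidden-response construction of the kind standard in bandit lower bounds. Fix $N\ge32$ and $0<\varepsilon\le\frac14$. There are $k$ equally likely prompts, and the responses are $0,1,\dots,N$.

For $\vartheta\in[N]^k$, the policy $\pi_\vartheta$ gives probability $\varepsilon$ to response $\vartheta_x$ on prompt $x$. It gives $\varepsilon/(16N)$ to each other nonzero response and the rest to $0$. This class has $N^k$ members and coverability at most $1+N\varepsilon$.

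Take a uniform reference, $\beta=1/\log(16N/\varepsilon)$, and $r=1+\beta\log\pi_\vartheta$. Then $r\in[0,1]$, the optimum is $\pi_\vartheta$, and $Z$ does not depend on $\vartheta$. The teacher samples from $\pi_\vartheta$ with probability $1/C^\star$ and otherwise answers $0$. Draw $\vartheta$ uniformly and suppose $n\le C^\star k/(4\varepsilon)$. We show that

$$
\mathbb E\,\mathrm{Reg}_T\ge\min\{kN,\varepsilon T\}/32. \tag{12}
$$

Call a nonzero rollout a *probe*. Call a prompt $x$ *hidden* while it has no nonzero demonstration, it has received fewer than $N/2$ probes, and none of them equals $\vartheta_x$. It is initially hidden with probability at least $1-2n\varepsilon/(C^\star k)\ge\frac12$.

While $x$ is hidden, $\vartheta_x$ is conditionally uniform over at least $N/2$ values. Suppose the learner puts mass $\alpha$ on nonzero responses at $x$. By Cauchy–Schwarz, its conditional expected squared Hellinger distance there is at least

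$$
\alpha+\varepsilon-2\sqrt{2\alpha\varepsilon/N}-2\sqrt{\alpha\varepsilon/16}\ge(\alpha+\varepsilon)/2.
$$

Let $P_x$ count the probes at $x$ made while it is hidden, and let $T_x$ count the rounds in which it is hidden. The prompt contributes at least $\frac12(\mathbb EP_x+\varepsilon\,\mathbb ET_x/k)$ to the expected regret.

Each such probe finds $\vartheta_x$ with probability at most $2/N$. Also $\Pr[P_x\ge N/2]\le2\,\mathbb EP_x/N$. So $x$ stops being hidden with probability at most $4\,\mathbb EP_x/N$. Either $\mathbb EP_x\ge N/16$, or $x$ stays hidden throughout with probability at least $\frac14$. Summing over prompts proves (12).

For the first claim, take $\varepsilon=\sqrt{Ck/T}/32$ and $N=\lfloor(C-1)/\varepsilon\rfloor$. For the second, take $\varepsilon=\frac14\min\{1,C^\star k/n\}$ and $N=32T$. ∎

**Using behavior probabilities.** The comparison after Theorem 3 follows from the usual analysis of exponential weights (Auer et al., 2002; McMahan and Streeter, 2009). Sample $\pi_t$ from weights $p_t$ on $\Pi$, let $\bar\pi_t$ be the corresponding mixture, and update the weights with the costs

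$$
c_t(\pi)=\frac{\pi(y_t\mid x_t)}{\bar\pi_t(y_t\mid x_t)}\big(1-r(x_t,y_t)\big)+\beta D_{\rm KL}\big(\pi(\cdot\mid x_t)\,\|\,\pi_{\rm ref}(\cdot\mid x_t)\big).
$$

These costs are nonnegative and have mean $1-J(\pi)$. If $V$ bounds the second term, then $\mathbb E\sum_\pi p_t(\pi)c_t(\pi)^2\le2C+2V^2$. With step size $\lambda$, the expected regret in $J$ is therefore at most $\lambda^{-1}\log|\Pi|+\lambda T(C+V^2)$. Optimizing $\lambda$ gives

$$
\mathbb E\,\mathrm{Reg}_T\le\frac2\beta\sqrt{(C+V^2)\,T\log|\Pi|}.
$$

On the instances of Theorem 3, both $1/\beta$ and $V/\beta$ are $O(\log(\Gamma CkT))$. The dependence on $\Gamma$ is thus logarithmic.
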